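\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\tr}{^{\sf T}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\et}{\widetilde{e}}
\newcommand{\Proof}{\noindent{\bf Proof }}
\newcommand{\Done}{\hfill$\blacksquare$\medskip}
\def\M{\mathcal{M}}
\def\R{\mathbb{R}}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{The price of positive definiteness in multi-parameterized\\ proximal point algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\small\bf Abstract}\vskip 1mm
We determine how fast the multi-parameterized proximal point algorithm of Bai, Guo and Chang can be when its scalar parameters change at every iteration. If all proximal matrices are positive definite, then no choice of parameters, even one made with knowledge of the solution, improves the worst-case order $N^{-1/2}$ of the KKT residual, or the complexity $\kappa^2\log(1/\epsilon)$ under an error bound with constant $\kappa$. If indefinite matrices are allowed, then explicit parameters make the last iterate of the same algorithm attain the orders $1/N$ and $\kappa\log(1/\epsilon)$, which are optimal for first-order methods. Both upper bounds hold from any starting point when the objective is Lipschitz, with constants that do not involve the Lipschitz constant. The first holds for every closed convex objective when the starting point satisfies the linear equations. The algorithm stores only the current primal-dual pair.

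\bigskip

%====================================================================%
\section{Introduction}
%====================================================================%
Consider the linearly constrained convex problem
\begin{equation}\label{P}
\min\{f(x)\ |\ Ax=b\},
\end{equation}
where $f:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, $A\in\R^{m\times n}$ and $b\in\R^m$. A constraint $x\in\mathcal X$ is included in $f$ as an indicator function. After dividing $(f,A,b)$ by a constant we may assume $\|A\|\le1$. For $w=(x,\lambda)$, define the KKT operator and its residual by
\[
\mathcal T(w)=\begin{pmatrix}\partial f(x)-A\tr\lambda\\ Ax-b\end{pmatrix},\qquad
\Res(w)=\dist(0,\mathcal T(w)).
\]
The set $\M^*=\mathcal T^{-1}(0)$ of primal-dual solutions is assumed to be nonempty.

A customized proximal point algorithm (PPA) for (\ref{P}) computes
\begin{equation}\label{PPA}
0\in\mathcal T(\widetilde w^k)+G(\widetilde w^k-w^k),\qquad w^{k+1}=w^k+\sigma(\widetilde w^k-w^k),\qquad \sigma\in(0,2),
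\end{equation}
where the proximal matrix $G$ is designed to make the first step explicit \cite{HYZ}. Bai, Guo and Chang \cite{BGC} gathered many such designs, including the linearized augmented Lagrangian method (ALM) and the Chambolle--Pock method \cite{CP}, in the family
\begin{equation}\label{G}
G=\begin{bmatrix} rI+\frac{(\theta-1)^2-\rho}{s}A\tr A&(\theta-1)A\tr\\ (\theta-1)A&sI\end{bmatrix},\qquad \theta\in\R .
\end{equation}
We take $\rho=1$, the case in which an iteration needs only one proximity operator of $f$ and one product with each of $A$ and $A\tr$. Then $G\succ0$ if and only if $r,s>0$ and $rs>\|A\|^2$. Under this condition, \cite{BGC} obtains an ergodic $O(1/N)$ rate and tunes the parameters numerically.

The purpose of such a family is that some of its members should be faster than others, and it is natural to ask how much faster. With constant parameters, the residual of the last iterate has worst-case order $N^{-1/2}$ (see \cite{DY,GPDO}). Under an error bound $\dist(w,\M^*)\le\kappa\,\Res(w)$, accuracy $\epsilon$ takes $\kappa^2\log(1/\epsilon)$ iterations \cite{AHLL}. Averaging need not improve the order of the residual \cite{CSYZZ}. The optimal orders are $1/N$ and $\kappa\log(1/\epsilon)$ \cite{Nem,AHLL}. They are usually reached by changing the algorithm, through an anchor or momentum term \cite{Lieder,Kim} or through restarts from an average \cite{AHLL}.

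Work that changes only the parameters includes adaptive balancing of the step sizes \cite{GLY,Fercoq} and mildly indefinite proximal terms, which enlarge the step sizes by a constant factor \cite{HMY,BUG}. On unconstrained biaffine problems, step-size schedules accelerate gradient descent-ascent \cite{SA} and the extragradient method \cite{WZCL}; these arguments use the linearity of the iteration. For gradient descent on general smooth convex functions, predetermined schedules give a partial acceleration \cite{AP} and cannot give the optimal one \cite{JH}.

We let all of $(r,s,\theta,\sigma)$ depend on $k$ and show that positive definiteness costs exactly a square root. For Lipschitz $f$ and arbitrary starting points, the best worst-case orders within the family are as follows.
\begin{center}
\begin{tabular}{lccl}
\hline
proximal matrices & $\Res(w^N)$ & iterations under an error bound & \\
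\hline
positive definite & $N^{-1/2}$ & $\kappa^2\log(1/\epsilon)$ & Theorem \ref{lower}\\
unrestricted & $N^{-1}$ & $\kappa\log(1/\epsilon)$ & Theorem \ref{upper}, Corollary \ref{linear}\\
\hline
\end{tabular}
\end{center}
The lower bound covers every adaptive, random or learned rule. The order $1/N$ also holds for every closed convex $f$ if $Ax^0=b$. The upper bounds depend on the problem only through $\|A\|$, $\kappa$ and the initial distance to $\M^*$. They use the two features that \cite{BGC} combines, an unrestricted $\theta$ and a relaxation step.

%====================================================================%
\section{Main Algorithm}
%====================================================================%
Write $\Prox_{\tau f}(z)=\arg\min_u\{\tau f(u)+\frac12\|u-z\|^2\}$. With varying parameters, (\ref{PPA})--(\ref{G}) is the following method.

\begin{algorithm}\label{algo1}{\rm [RM-PPA of \cite{BGC} with varying parameters]
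\vskip1mm\hrule\vskip1.5mm
\noindent Given $w^0=(x^0,\lambda^0)$, for $k=0,1,\ldots$ choose $r_k>0$, $s_k\ne0$, $\theta_k\in\R$, $\sigma_k\in(0,2)$ and compute
\begin{align*}
y^k&=\lambda^k-\tfrac{2-\theta_k}{s_k}(Ax^k-b),\\
\xt^k&=\Prox_{f/r_k}\big(x^k+\tfrac1{r_k}A\tr y^k\big),\\
\widetilde\lambda^k&=\lambda^k-\tfrac1{s_k}\big[\theta_k(A\xt^k-b)+(1-\theta_k)(Ax^k-b)\big],\\
w^{k+1}&=w^k+\sigma_k(\widetilde w^k-w^k).
\end{align*}
\hrule}
\end{algorithm}

These formulas make sense whether or not the $k$-th proximal matrix $G_k$ is definite. Put
\[
e^k=Ax^k-b,\qquad \tau_k=\frac1{r_k},\qquad c_k=\frac{\sigma_k(2-\sigma_k)}{s_k},\qquad t_k=\frac{2-\theta_k}{s_k},\qquad d_k=t_{k+1}-t_k+\frac{\sigma_k}{s_k}.
\]

\begin{lemma}\label{normal}
The iterates of Algorithm \ref{algo1} satisfy
\begin{equation}\label{lam}
\lambda^{k+1}=y^k-c_kA(\xt^k-x^k)+(t_k-\sigma_k/s_k)e^{k+1}.
\end{equation}
Consequently $y^0=\lambda^0-t_0e^0$ and
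\begin{equation}\label{NF}
\left\{\begin{array}{l}
\xt^k=\Prox_{\tau_kf}(x^k+\tau_kA\tr y^k),\\
x^{k+1}=x^k+\sigma_k(\xt^k-x^k),\\
y^{k+1}=y^k-c_kA(\xt^k-x^k)-d_ke^{k+1}.
\end{array}\right.
\end{equation}
Conversely, every recursion (\ref{NF}) with $\tau_k>0$, $\sigma_k\in(0,2)$, $c_k\neq0$ and $t_0,d_k\in\R$ is a run of Algorithm \ref{algo1}.
\end{lemma}
\Proof We have $\lambda^{k+1}=y^k+t_ke^k-\frac{\sigma_k}{s_k}[e^k+\theta_kA(\xt^k-x^k)]$. Substituting $e^k=e^{k+1}-\sigma_kA(\xt^k-x^k)$ gives (\ref{lam}), and subtracting $t_{k+1}e^{k+1}$ gives (\ref{NF}). For the converse, take
\begin{equation}\label{recover}
r_k=\frac1{\tau_k},\qquad s_k=\frac{\sigma_k(2-\sigma_k)}{c_k},\qquad \theta_k=2-s_kt_k,\qquad t_{k+1}=t_k+d_k-\frac{\sigma_k}{s_k}.
\end{equation}
These parameters reproduce the given $\tau_k$, $c_k$ and $d_k$. \Done

\begin{remark}\label{gauge}{\rm
For constant parameters $d_k=\sigma/s$, so $\theta$ disappears from (\ref{NF}) and affects only the starting multiplier $y^0$. A varying $\theta_k$ is much more powerful: it adds an arbitrary multiple of the constraint residual to the multiplier at every iteration.}
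\end{remark}

We now describe the accelerated choice of parameters. Its iterates carry subscripts, numbered so that the step size in Stages 2 and 3 is $\tau_k=\min\{k,2K-k\}$. We write $e_k=Ax_k-b$, $\et_k=A\xt_k-b$ and
\[
S_k=2K^2+\frac{(k-1)(k-2)}2,\qquad \alpha_k=\frac{S_k}{k},\qquad
\ell_i=\left(\sin\frac{\lceil i/2\rceil\pi}{2K+1}\right)^{-2}.
\]

\begin{algorithm}\label{algo2}{\rm [Accelerated parameters for Algorithm \ref{algo1}]
\vskip1mm\hrule\vskip1.5mm
\noindent Choose an integer $K\ge3$, a number $\eta\in(0,1]$ and a point $w^0=(x^0,\lambda^0)$.

\smallskip\noindent{\bf Stage 1} (long steps; may be skipped). Let $u_0=x^0$ and $\bar\tau=\eta/K^3$. For $i=1,\ldots,2K$,
\[
u_i=\Prox_{\bar\tau f}\Big(u_{i-1}+\bar\tau A\tr\big[\lambda^0-(\ell_i/\bar\tau)(Au_{i-1}-b)\big]\Big).
\]
{\bf Stage 2} (increasing steps). Let $x_2=u_{2K}$, or $x_2=x^0$ if Stage 1 is skipped. Let $\mu_2=\lambda^0$ and $y_2=\mu_2+\alpha_2e_2$. For $k=2,\ldots,K-1$,
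\begin{align*}
\xt_k&=\Prox_{kf}(x_k+kA\tr y_k),& x_{k+1}&=x_k+\tfrac{k-1}{S_{k+1}}(\xt_k-x_k),\\
\mu_{k+1}&=\mu_k-\et_k,& y_{k+1}&=\mu_{k+1}+\alpha_{k+1}e_{k+1}.
\end{align*}
{\bf Stage 3} (decreasing steps). For $k=K,\ldots,2K-1$, with $\tau_k=2K-k$,
\[
\xt_k=\Prox_{\tau_kf}(x_k+\tau_kA\tr y_k),\quad x_{k+1}=x_k+\tfrac1{\tau_k}(\xt_k-x_k),\quad y_{k+1}=y_k-(2e_{k+1}-e_k).
\]
{\bf Closing step.} Let $t$ be the value reached by the recursion (\ref{recover}) over the preceding steps. Take one step of Algorithm \ref{algo1} with this $t$, with $\sigma=1$, $c=t$ (or $c=1$ if $t=0$) and $\tau=1/(1+|c|)$.
\vskip2mm\hrule}
\end{algorithm}

\begin{lemma}\label{isrun}
Algorithm \ref{algo2} is a run of Algorithm \ref{algo1} whose parameters depend only on $K$ and $\eta$. It has $N=4K-1$ iterations, or $N=2K-1$ if Stage 1 is skipped.
\end{lemma}
\Proof In Stage 1 the multiplier $y$ is the vector in square brackets. The three stages have the form (\ref{NF}) with the following coefficients.
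\begin{center}
\begin{tabular}{ccccc}
\hline
Stage & $\tau$ & $\sigma$ & $c$ & $d$\\
\hline
1 & $\bar\tau$ & $1$ & $\ell_i/\bar\tau$ & $(\ell_{i+1}-\ell_i)/\bar\tau$\\
2 & $k$ & $(k-1)/S_{k+1}$ & $S_k/(kS_{k+1})$ & $1+\alpha_k-\alpha_{k+1}$\\
3 & $2K-k$ & $1/(2K-k)$ & $1/(2K-k)$ & $1$\\
\hline
\end{tabular}
\end{center}
The last step of Stage 1 has $d=-\alpha_2-\ell_{2K}/\bar\tau$ instead. The initial value is $t_0=\ell_1/\bar\tau$, or $t_0=-\alpha_2$ if Stage 1 is skipped.

Rows 1 and 3 are immediate. For row 2, substitute
\[
e_k=e_{k+1}-\sigma_kA(\xt_k-x_k),\qquad \et_k=e_{k+1}+(1-\sigma_k)A(\xt_k-x_k)
\]
into $y_{k+1}-y_k=-\et_k-\alpha_ke_k+\alpha_{k+1}e_{k+1}$. This gives the stated $d_k$ and, since $S_{k+1}=S_k+k-1$, it gives $c_k=1-\sigma_k-\sigma_k\alpha_k=S_k/(kS_{k+1})$. Now apply Lemma \ref{normal}. \Done

In particular, neither $\mu_k$ nor $\lambda^0$ has to be stored. They serve only to describe the run.

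\begin{remark}{\rm
Each stage builds on an earlier idea.
\begin{itemize}
\item Stage 1 is a perturbed Richardson iteration with Chebyshev steps, as in Young \cite{Young}.
\item Stage 2 is a form of dual averaging \cite{Nes09}, close to the primal-dual method of \cite{SWD} and to the excessive gap technique \cite{Nes05}. Those methods keep a fixed proximal center in addition to their averages. Here one vector $x_k$ is both the center and the average. The price is a shift of the center by $2K^2A\tr e_2$, which Stage 1 makes harmless.
\item Stage 3 runs the step sizes backwards, and its analysis compares each iterate with a later one. Both devices come from methods that make gradients small \cite{KF}; see also \cite{YKSR}.
\end{itemize}}
\end{remark}

%====================================================================%
\section{Convergence Analysis}
%====================================================================%
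We begin with the obstruction. It is governed by the numbers
\[
h_k=c_k\tau_k=\frac{\sigma_k(2-\sigma_k)}{r_ks_k}.
\]
If $\|A\|=1$ and $G_k\succ0$, then $0<h_k<1$. For $a\in(0,1]$ consider the instance
\begin{equation}\label{hard}
A=\mathrm{Diag}(1,a,a),\qquad b=(0,a,0)\tr,\qquad f(x)=(0,0,a)\,x,\qquad w^0=0 .
\end{equation}
Its only solution is $x^*=(0,1,0)\tr$, $\lambda^*=(0,0,1)\tr$. The function $f$ is $1$-Lipschitz, and $\|w-w^*\|\le a^{-1}\Res(w)$ for all $w$.

\begin{lemma}\label{area}
On (\ref{hard}), every run of Algorithm \ref{algo1} satisfies $\Res(w^N)=a\|w^N-w^*\|$ and
\[
\|w^N-w^*\|^2\ge\|w^0-w^*\|^2\prod_{k=0}^{N-1}|1-h_ka^2|.
\]
\end{lemma}
\Proof The first coordinates of $x^k$ and $\lambda^k$ stay zero, which gives the formula for the residual.

Fix the second or the third coordinate, and denote by $x,\lambda,y$ the corresponding entries of $x^k-x^*$, $\lambda^k-\lambda^*$, $y^k-\lambda^*$. By Lemma \ref{normal}, one iteration consists of the successive substitutions
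\[
y=\lambda-t_kax,\qquad x^+=x+\sigma_k\tau_kay,\qquad \lambda^+=(1-h_ka^2)y+(t_k-\sigma_k/s_k)ax^+ .
\]
Their determinants are $1$, $1$ and $1-h_ka^2$. However the parameters were selected, the same linear map acts on both coordinates. Let $U_k$ be the $2\times2$ matrix whose columns are the two pairs $(x,\lambda)\tr$. Then $U_0=-I$ and $\det U_N=\prod_{k<N}(1-h_ka^2)$. Finally,
\[
\|w^N-w^*\|^2=\|U_N\|_F^2\ge2|\det U_N|,\qquad \|w^0-w^*\|^2=2 ,
\]
which proves the inequality. \Done

\begin{theorem}\label{lower}
Let the parameters of Algorithm \ref{algo1} be chosen in any way such that $G_k\succ0$ for all $k$.
\begin{itemize}
\item[(a)] On (\ref{hard}) with $a=(N+1)^{-1/2}$,
\[
\Res(w^N)\ge\frac{\dist(w^0,\M^*)}{\sqrt{3(N+1)}}.
\]
\item[(b)] Let $\kappa>1$ and $\epsilon\in(0,1)$. On (\ref{hard}) with $a=1/\kappa$, the inequality $\dist(w^N,\M^*)\le\epsilon\,\dist(w^0,\M^*)$ requires
\[
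N\ge2(\kappa^2-1)\log(1/\epsilon).
\]
\end{itemize}
\end{theorem}
\Proof The product in Lemma \ref{area} is at least $(1-a^2)^N$. For (a), use $(1-\frac1{N+1})^N\ge\frac13$. For (b), use $-\log(1-\kappa^{-2})\le1/(\kappa^2-1)$. \Done

\begin{remark}{\rm
A determinant argument shows in \cite{SA} that gradient descent-ascent with positive steps diverges. Here it limits a convergent method, and the limit is sharp and robust.
\begin{itemize}
\item For $r=s=2$ and $\theta=\sigma=1$ we have $I\preceq G\preceq2I$. The classical estimate $N\|w^N-w^{N-1}\|_G^2\le\|w^0-w^*\|_G^2$ gives $\Res(w^N)\le2\,\dist(w^0,\M^*)/\sqrt N$. Under the error bound, $\lceil16\kappa^2\rceil$ iterations therefore halve the distance. So constant parameters attain both orders in Theorem \ref{lower}.
\item The same orders hold as long as $h_k$ is bounded above, for instance in the indefinite region $rs>\frac34\|A\|^2$ of \cite{HMY}. For a predetermined schedule with $H=\sum_{k<N}\max\{h_k,0\}\ge\frac12$, the choice $a^2=1/(2H)$ gives $\Res(w^N)\ge\dist(w^0,\M^*)/(2\sqrt H)$. The rate $1/N$ from arbitrary starting points thus needs $H$ of order at least $N^2$.
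\end{itemize}}
\end{remark}

We turn to Algorithm \ref{algo2}. The notation $p\lesssim q$ means $p\le Cq$ with an absolute constant $C$. Fix $w^*=(x^*,\lambda^*)\in\M^*$ and measure the input of Stage 2 by
\[
\Delta=\|x_2-x^*\|+\|\lambda^0-\lambda^*\|+K^2\|A\tr(Ax_2-b)\|.
\]

\begin{lemma}\label{stage1}
If $f:\R^n\to\R$ is $M$-Lipschitz and Stage 1 is performed, then $\Delta\lesssim\|w^0-w^*\|+\eta M$.
\end{lemma}
\Proof Let $P_j(z)=\prod_{i=j+1}^{2K}(1-\ell_iz)$. The product formula for $\sin((2K+1)\varphi)$ gives
\[
P_0(\sin^2\varphi)=\left(\frac{\sin((2K+1)\varphi)}{(2K+1)\sin\varphi}\right)^2 .
\]
Hence $0\le P_0(z)\le1$ and $zP_0(z)\le(2K+1)^{-2}$ on $[0,1]$.

We also have $|P_j(z)|\le1$ on $[0,1]$ for every $j$, because $\ell_i$ is nonincreasing. Indeed, if $\ell_{j+1}z\le2$, every factor of $P_j(z)$ has modulus at most one. Otherwise every factor of $P_0(z)$ that is missing from $P_j(z)$ has modulus at least one.

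Each step reads
\[
u_i-x^*=(I-\ell_iA\tr A)(u_{i-1}-x^*)+\bar\tau(A\tr\lambda^0-g_i),\qquad g_i\in\partial f(u_i).
\]
Both $g_i$ and $A\tr\lambda^*\in\partial f(x^*)$ have norm at most $M$. Therefore
\[
u_{2K}-x^*=P_0(A\tr A)(x^0-x^*)+\delta,\qquad \|\delta\|\le2K\bar\tau\,(2M+\|\lambda^0-\lambda^*\|).
\]
It follows that $\Delta\lesssim\|w^0-w^*\|+K^2\|\delta\|$, and $K^3\bar\tau=\eta\le1$ completes the proof. \Done

In the next two lemmas $f$ is any proper closed convex function. Replace $f$ by $f(x^*+\cdot)-f(x^*)-\ip{\lambda^*}{A\,\cdot}$, subtract $x^*$ from all primal vectors and subtract $\lambda^*$ from all multipliers. This preserves the recursions and the residual, so we may assume
\begin{equation}\label{shift}
x^*=0,\qquad\lambda^*=0,\qquad b=0,\qquad f\ge f(0)=0 .
\end{equation}
Then the conjugate function $f^*$ is nonnegative. In Stages 2 and 3 we put
\[
v_k=(\xt_k-x_k)/\tau_k,\qquad g_k=A\tr y_k-v_k\in\partial f(\xt_k).
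\]

\begin{lemma}\label{stage2}
Under (\ref{shift}),
\[
\|x_K\|+\|\xt_K\|+\|y_K\|+K\|e_K\|\lesssim\Delta\qquad\text{and}\qquad Kf^*(g_K)\lesssim\Delta^2 .
\]
\end{lemma}
\Proof For $2\le k\le K$ let $z_k=x_k+kA\tr y_k=\xt_k+kg_k$ and
\begin{equation}\label{Phi}
\Phi_k=\max_u\Big\{\ip{z_k}{u}-kf(u)-\tfrac12\|u\|^2\Big\}=\tfrac12\|\xt_k\|^2+kf^*(g_k).
\end{equation}
The maximum is attained at $\xt_k$. Define also $\mu_{K+1}=\mu_K-\et_K$, and let $R_k=(2\Phi_k+\|\mu_{k+1}\|^2)^{1/2}$. Note that $\|\xt_k\|\le R_k$.

Let $2\le k<K$. The update of $x_k$ gives
\begin{equation}\label{Se}
S_{k+1}e_{k+1}=S_ke_k+(k-1)\et_k .
\end{equation}
Since $ky_k=k\mu_k+S_ke_k$, we obtain $(k+1)y_{k+1}-ky_k=\mu_{k+1}-\et_k$, that is,
\[
z_{k+1}-z_k=x_{k+1}-x_k+A\tr(\mu_{k+1}-\et_k).
\]
The function maximized in (\ref{Phi}) is $1$-strongly concave. Evaluating it at $\xt_{k+1}$, and then using $f\ge0$ and $\|A\|\le1$, yields
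\begin{align*}
\Phi_{k+1}-\Phi_k&\le\ip{z_{k+1}-z_k}{\xt_{k+1}}-f(\xt_{k+1})-\tfrac12\|\xt_{k+1}-\xt_k\|^2\\
&\le\ip{x_{k+1}-x_k}{\xt_{k+1}}+\ip{\mu_{k+1}-\et_k}{\et_{k+1}}-\tfrac12\|\et_{k+1}-\et_k\|^2\\
&=\ip{x_{k+1}-x_k}{\xt_{k+1}}+\tfrac12\|\mu_{k+1}\|^2-\tfrac12\|\mu_{k+2}\|^2-\tfrac12\|\et_k\|^2 .
\end{align*}
Thus $R_{k+1}^2\le R_k^2+2\|x_{k+1}-x_k\|R_{k+1}$, which implies $R_{k+1}\le R_k+2\|x_{k+1}-x_k\|$. Because $\|x_{k+1}-x_k\|\le\sigma_k(R_k+\|x_k\|)$, we have
\[
R_{k+1}+\|x_{k+1}\|\le(1+3\sigma_k)(R_k+\|x_k\|),\qquad\text{where}\quad\sum_{k=2}^{K-1}\sigma_k\le\frac{K^2/2}{2K^2}=\frac14 .
\]

At the start, $z_2=x_2+2A\tr\lambda^0+2K^2A\tr e_2$, so $\|z_2\|\le2\Delta$. From $f\ge0$ we get $\|\xt_2\|^2\le2\Phi_2\le\|z_2\|^2$, and hence $R_2\lesssim\Delta$. Consequently
\[
R_k+\|x_k\|+\|\mu_k\|\lesssim\Delta\qquad(2\le k\le K).
\]
By (\ref{Phi}) this proves the claims about $x_K$, $\xt_K$ and $f^*(g_K)$.

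Next, summing (\ref{Se}) by parts with $\et_k=\mu_k-\mu_{k+1}$ gives
\[
S_Ke_K=2K^2e_2+\sum_{k=2}^{K-1}\mu_k-(K-2)\mu_K .
\]
Here $\|e_2\|^2=\ip{A\tr e_2}{x_2}\le\Delta^2/K^2$. So $S_K\|e_K\|\lesssim K\Delta$. This bounds both $K\|e_K\|$ and $y_K=\mu_K+S_Ke_K/K$. \Done

At this point $x_K$ is nearly feasible and $\xt_K$ is nearly stationary, but the two points may be far apart. Stage 3 brings them together while preserving both properties.

\begin{lemma}\label{stage3}
Under (\ref{shift}), the numbers $Z_k=(\|v_k\|^2+\|e_{k+1}\|^2)^{1/2}$ satisfy $Z_k\lesssim\Delta/K$ for $K\le k\le2K-1$.
\end{lemma}
\Proof In Stage 3,
\begin{equation}\label{s3}
x_{k+1}-x_k=v_k,\qquad e_{k+1}-e_k=Av_k,\qquad y_{k+1}-y_k=-e_{k+1}-Av_k .
\end{equation}
Lemma \ref{stage2} therefore gives $Z_K\lesssim\Delta/K$ and $\|x_{K+1}\|\lesssim\Delta$. Choose $l$ with $Z_l=Z:=\max_kZ_k$. We may assume $l>K$.

For $K\le k<l$, the definition of $g_k$ and (\ref{s3}) give
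\begin{align}
\ip{g_k-g_{k+1}}{v_{k+1}}&=\ip{v_{k+1}-v_k}{v_{k+1}}+\ip{e_{k+1}+Av_k}{Av_{k+1}}\nonumber\\
&=\tfrac12\big(Z_{k+1}^2-Z_k^2+\|v_{k+1}-v_k\|^2-\|A(v_{k+1}-v_k)\|^2+\|Av_k\|^2\big)\nonumber\\
&\ge\tfrac12(Z_{k+1}^2-Z_k^2).\label{energy}
\end{align}
To bound the sum of the left-hand sides, introduce
\[
B_k=f(\xt_k)-f(\xt_l)-\ip{g_l}{\xt_k-\xt_l}\ge0,\qquad B_l=0 .
\]
Since $\tau_{k+1}=\tau_k-1$, we have $\xt_k=x_{k+1}+\tau_{k+1}v_k$ and so $\xt_{k+1}-\xt_k=\tau_{k+1}(v_{k+1}-v_k)$. The subgradient inequality at $\xt_k$ then reads
\[
B_{k+1}-B_k\ge\tau_{k+1}\ip{g_k-g_l}{v_{k+1}-v_k}.
\]
Divide by $\tau_{k+1}$ and sum. As $1/\tau_k$ increases and $B_k\geq0$,
\begin{equation}\label{cyc}
\sum_{k=K}^{l-1}\ip{g_k-g_l}{v_{k+1}-v_k}\le-\frac{B_K}{K-1}+\sum_{k=K+1}^{l-1}\Big(\frac1{\tau_k}-\frac1{\tau_{k+1}}\Big)B_k\le-\frac{B_K}{K-1}.
\end{equation}
By summation by parts, the left-hand side of (\ref{cyc}) equals
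\[
\sum_{k=K}^{l-1}\ip{g_k-g_{k+1}}{v_{k+1}}-\ip{g_K-g_l}{v_K}.
\]
Moreover $B_K=\ip{g_K-g_l}{\xt_K}-f^*(g_K)+f^*(g_l)$ and $\xt_K=x_{K+1}+(K-1)v_K$. Combining (\ref{energy}) and (\ref{cyc}), we find
\begin{equation}\label{key}
\tfrac12(Z^2-Z_K^2)\le\ip{g_K-g_l}{v_K}-\frac{B_K}{K-1}
=\frac{f^*(g_K)-f^*(g_l)+\ip{g_l-g_K}{x_{K+1}}}{K-1}.
\end{equation}

By (\ref{s3}), $\|y_l-y_K\|\le2KZ$. Hence
\[
\ip{g_l-g_K}{x_{K+1}}=\ip{y_l-y_K}{e_{K+1}}-\ip{v_l-v_K}{x_{K+1}}\le2KZZ_K+2Z\|x_{K+1}\|\lesssim Z\Delta .
\]
Together with $f^*(g_l)\ge0$ and Lemma \ref{stage2}, inequality (\ref{key}) becomes $Z^2\lesssim\Delta^2/K^2+Z\Delta/K$. Thus $Z\lesssim\Delta/K$. \Done

\begin{theorem}\label{upper}
There is an absolute constant $C\ge1$ with the following property. Let $w^N$ be the last iterate of Algorithm \ref{algo1} under the parameters of Algorithm \ref{algo2}.
\begin{itemize}
\item[(a)] Let $f$ be any proper closed convex function and skip Stage 1, so that $N=2K-1$. Then
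\[
\Res(w^N)\le\frac CK\Big(\dist(w^0,\M^*)+K^2\|A\tr(Ax^0-b)\|\Big).
\]
In particular, $\Res(w^N)\le2C\,\dist(w^0,\M^*)/N$ if $Ax^0=b$. The point $x^0$ need not lie in the domain of $f$.
\item[(b)] Let $f:\R^n\to\R$ be $M$-Lipschitz and include Stage 1, so that $N=4K-1$. Then, for every $w^0$ and every $\eta\in(0,1]$,
\[
\Res(w^N)\le\frac CK\big(\dist(w^0,\M^*)+\eta M\big).
\]
\end{itemize}
\end{theorem}
\Proof Let $w^*$ be the point of $\M^*$ nearest to $w^0$, and normalize as in (\ref{shift}). Since $\tau_{2K-1}=1$, we have $x_{2K}=\xt_{2K-1}$. Write $x=x_{2K}$, $y=y_{2K}$ and $g=g_{2K-1}\in\partial f(x)$. Lemmas \ref{stage2} and \ref{stage3} and the relations (\ref{s3}) give
\[
\|A\tr y-g\|+\|Ax\|\lesssim\Delta/K,\qquad \|x\|+\|y\|\lesssim\Delta .
\]

The closing step computes $x^N=\Prox_{\tau f}(x+\tau A\tr y)$. Since $x=\Prox_{\tau f}(x+\tau g)$, nonexpansiveness gives $\|x^N-x\|\lesssim\tau\Delta/K$. As $\tau\le1$, also $\|Ax^N\|\lesssim\Delta/K$. In this step $\sigma/s=c$, so (\ref{lam}) reads
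\[
\lambda^N=y-cA(x^N-x)+(t-c)Ax^N,\qquad\text{with}\quad |c|\tau\le1,\quad|t-c|\le1 .
\]
Therefore $\|\lambda^N-y\|\lesssim\Delta/K$. Because $A\tr y-(x^N-x)/\tau\in\partial f(x^N)$, we conclude that
\begin{equation}\label{final}
\Res(w^N)\lesssim\Delta/K,\qquad\|w^N-w^*\|\lesssim\Delta .
\end{equation}
Part (a) follows from the definition of $\Delta$, and part (b) from Lemma \ref{stage1}. \Done

The number of iterations does not depend on $\eta$, so the term $\eta M$ can be made as small as desired. The usual optimality measures follow as well. For the original $f$, convexity gives
\[
\ip{\lambda^*}{Ax^N-b}\le f(x^N)-f(x^*)\le\ip{\lambda^N}{Ax^N-b}+\Res(w^N)\|x^N-x^*\| .
\]
So (\ref{final}) implies $\|Ax^N-b\|\lesssim\Delta/N$ and $|f(x^N)-f(x^*)|\lesssim\Delta(\Delta+\|\lambda^*\|)/N$.

Since the bound in Theorem \ref{upper} scales with the initial distance, repeating the parameters accelerates linear convergence.

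\begin{corollary}\label{linear}
Let $f:\R^n\to\R$ be $M$-Lipschitz and $\dist(w^0,\M^*)\le D$, where $M,D>0$. Suppose that, for some $\kappa\ge1$,
\begin{equation}\label{EB}
\dist(w,\M^*)\le\kappa\,\Res(w)\qquad\text{whenever}\quad\Res(w)\le D/\kappa .
\end{equation}
Run Algorithm \ref{algo1} in cycles $j=0,1,\ldots$, using in cycle $j$ the parameters of Algorithm \ref{algo2} with Stage 1, $K=\lceil4C\kappa\rceil$ and $\eta=2^{-j}\min\{1,D/M\}$. After $j$ cycles the distance to $\M^*$ is at most $2^{-j}D$. Hence, for $\epsilon\le\frac12$, the distance $\epsilon D$ is reached in $O(\kappa\log(1/\epsilon))$ iterations.
\end{corollary}
\Proof Suppose that cycle $j$ starts at distance at most $2^{-j}D$. By Theorem \ref{upper}(b), it ends with residual at most $2C\cdot2^{-j}D/K\le2^{-j-1}D/\kappa$. By (\ref{EB}), the distance is then at most $2^{-j-1}D$. \Done

\begin{remark}{\rm
Neither order can be improved. Already for $f=0$, deterministic methods that access $A$ through $N$ products with $A$ and $A\tr$ have worst-case residual of order at least $\dist(w^0,\M^*)/N$ in high dimension \cite{Nem}. Methods whose iterates stay in the span of the computed gradients need order $\kappa\log(1/\epsilon)$ iterations on bilinear problems \cite{AHLL}.}
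\end{remark}

\begin{remark}\label{general}{\rm
Lipschitz continuity is used only in Stage 1. There are two ways to treat an arbitrary proper closed convex $f$.
\begin{itemize}
\item If $b=0$, as in consensus problems and in splittings $Bu-v=0$, then Theorem \ref{upper}(a) applies with $x^0=0$. If $b\neq0$, add a scalar variable $\zeta$, put the constraint $\zeta=\|b\|$ into the objective, and write the equations as $Ax-\zeta b/\|b\|=0$. The new matrix has norm at most $\sqrt2$. On this equivalent problem, after rescaling, Algorithm \ref{algo1} has the rate $O(1/N)$ from the origin.
\item Replace Stage 1 by the linear steps $u_i=u_{i-1}-\ell_iA\tr(Au_{i-1}-b)$. Then $\delta=0$ in the proof of Lemma \ref{stage1}, so Theorem \ref{upper}(b) without the term $\eta M$, and Corollary \ref{linear}, hold for every such $f$. This covers linear and conic programs, but these $2K$ steps are no longer steps of Algorithm \ref{algo1}.
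\end{itemize}
We do not know the best rate of the unmodified algorithm on the unmodified problem when $f$ takes the value $+\infty$ and $w^0$ is arbitrary.}
\end{remark}

%====================================================================%
\section{Application to Sparse Recovery}
%====================================================================%
The test problem of \cite{BGC} is basis pursuit,
\begin{equation}\label{BP}
\min\{\|x\|_1\ |\ Ax=b\},
\end{equation}
with consistent equations. Its objective is $\sqrt n$-Lipschitz. Theorem \ref{upper}(b) with $\eta=\min\{1,D/\sqrt n\}$ gives $\Res(w^N)\lesssim D/N$ whenever $\dist(w^0,\M^*)\le D$, with no further dependence on the dimension. The closing step is unrelaxed, so $x^N$ is an output of the shrinkage operator and not an average of such outputs. If $AA\tr=I$, one may start from $x^0=A\tr b$ and skip Stage 1.

For (\ref{BP}), the graph of $\mathcal T$ is a finite union of polyhedra. By Robinson's theorem \cite{Rob}, there are then $\kappa_0,\delta_0>0$ such that $\dist(w,\M^*)\le\kappa_0\Res(w)$ whenever $\Res(w)\le\delta_0$. Thus (\ref{EB}) holds with $\kappa=\max\{1,\kappa_0,D/\delta_0\}$, and Corollary \ref{linear} applies to every instance.

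Remark \ref{gauge} also helps to interpret Table 1 of \cite{BGC}, where constant values of $\theta$ between $-5$ and $10$ all need between 826 and 886 iterations. Those runs start from $w^0=0$, so they are the same recursion (\ref{NF}) started from the different multipliers $y^0=(2-\theta)b/s$.

Our results are worst-case statements in exact arithmetic, and we report no numerical experiments. The intermediate iterates of Stage 1 can be exponentially large in the order used here, so an implementation should use a stable ordering of the Chebyshev steps. In Stages 2 and 3, the vectors $x_k$ and $\xt_k$ stay within $O(\Delta)$ of $x^*$.

\begin{thebibliography}{99}\small
\bibitem{AP} J. M. Altschuler, P. A. Parrilo, Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization, Math. Program. (2025).
\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Program. 201 (2023) 133--184.
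\bibitem{BGC} J. Bai, K. Guo, X. Chang, A family of multi-parameterized proximal point algorithms, arXiv:1907.04469 (2019).
\bibitem{BUG} S. Banert, M. Upadhyaya, P. Giselsson, The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998 (2023).
\bibitem{CP} A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120--145.
\bibitem{CSYZZ} K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610 (2026).
\bibitem{DY} D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834 (2014).
\bibitem{Fercoq} O. Fercoq, Monitoring the convergence speed of PDHG to find better primal and dual step sizes, arXiv:2403.19202 (2024).
\bibitem{GLY} T. Goldstein, M. Li, X. Yuan, Adaptive primal-dual splitting methods for statistical learning and image processing, NIPS (2015).
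\bibitem{GPDO} N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, COLT (2020).
\bibitem{HMY} B. He, F. Ma, X. Yuan, Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems, IMA J. Numer. Anal. 40 (2020) 1188--1216.
\bibitem{HYZ} B. He, X. Yuan, W. Zhang, A customized proximal point algorithm for convex minimization with linear constraints, Comput. Optim. Appl. 56 (2013) 559--572.
\bibitem{JH} Y. Jeong, Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100 (2026).
\bibitem{Kim} D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021) 57--87.
\bibitem{KF} D. Kim, J. A. Fessler, Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions, J. Optim. Theory Appl. 188 (2021) 192--219.
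\bibitem{Lieder} F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405--418.
\bibitem{Nem} A. S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153--175.
\bibitem{Nes05} Y. Nesterov, Excessive gap technique in nonsmooth convex minimization, SIAM J. Optim. 16 (2005) 235--249.
\bibitem{Nes09} Y. Nesterov, Primal-dual subgradient methods for convex problems, Math. Program. 120 (2009) 221--259.
\bibitem{Rob} S. M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Program. Study 14 (1981) 206--214.
\bibitem{SA} H. Shugart, J. M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423 (2025).
\bibitem{SWD} C. Song, S. J. Wright, J. Diakonikolas, Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums, ICML (2021).
\bibitem{WZCL} Y. Wu, W. Zheng, Y. Cai, H. Luo, Accelerating min-max optimization via power-law stepsizes, arXiv:2606.01764 (2026).
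\bibitem{YKSR} T. Yoon, J. Kim, J. J. Suh, E. K. Ryu, Optimal acceleration for minimax and fixed-point problems is not unique, ICML (2024).
\bibitem{Young} D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32 (1953) 243--255.
\end{thebibliography}

\end{document}
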